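# The Value of Detecting Variance Changes: Exact Regret Asymptotics for Two-Armed Gaussian Bandits with Fixed Means

Claude

*Autonomous unpublished manuscript*

**Abstract**—The `TS-KS` algorithm of Ghatak, Mohanty and Rahman detects changes of a reward distribution that leave its mean intact. We determine how much such detection can gain in a version of their model. Two Gaussian arms have fixed means and a common, hidden standard deviation, which is redrawn at Poisson times of rate $\lambda$. We assume that arbitrarily small draws are possible, with a lower tail that is either polynomial or thinner than every polynomial. Here `TS-KS` has linear regret whenever its test can fire, whereas the optimal regret is sub-logarithmic. We prove a lower bound for all uniformly good policies and attain it, including the leading constant, with one parameter-free algorithm. For gap $\Delta$ and inverse-gamma variances, the optimal regret is asymptotic to $2\Delta(e^\lambda-1)\log T/\log\log T$. For log-normal variances it has order $\sqrt{\log T}$. For polynomial tails it has order $\log\log T$, and for almost every pair of means its constant is given by the growth rate of a random Fibonacci sequence.

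**Impact Statement**—Actively adaptive bandit algorithms treat a detected change as a reason to restart. When the arms share a fluctuating noise level, a detected change can instead identify a good moment to explore. We quantify the largest possible benefit in the model above. The results are asymptotic, and the algorithm is designed to establish the limit rather than for short horizons.

**Index Terms**—Multi-armed bandits, change detection, regret lower bounds, stochastic volatility.

## I. Introduction

In a multi-armed bandit, a player must keep sampling an apparently inferior arm to confirm that it is inferior. By round $T$ this requires about $\log T$ nats of evidence. Classically, each sample supplies a constant amount on average, so the regret is logarithmic [2].

Ghatak, Mohanty and Rahman [1] study two Gaussian arms that have a common variance and change simultaneously at Poisson times. Their algorithm, `TS-KS`, restarts Thompson sampling when a Kolmogorov–Smirnov (KS) test fires. Its distinguishing feature is that it notices a change in the variance alone [1, Prop. 1]. Their regret analysis, however, concerns changes in the mean. We ask what the detection of variance changes is worth.

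Because the variance is shared, the better arm reveals quiet periods at no cost, and the player can explore during them. If the standard deviation $\sigma$ were announced, one exploratory sample would supply about $\Delta^2/(2\sigma^2)$ nats. When it must be detected, the sample is worth far less, since a change in that very round could explain it away. The player refutes this explanation by observing that the quiet period continues. Each further quiet round supplies at most about $\log(1/\sigma)$ nats, and the number of such rounds is geometric. This is how the Poisson rate enters the optimal constant.

**Related Work:** The closest work is that of Wang, Kulkarni and Poor [3, Thms. 5 and 6], to whom the idea of postponing exploration to the most informative state is due. Their state is observed, i.i.d. and finite-valued. When it does not affect which arm is best, it improves the constant in front of $\log T$ but not the order. Opportunistic bandits [4] time exploration by an observed load. Variance-dependent bounds are known for worst-case regret [5] and for simple regret [6]. Simultaneous changes allow the means to be tracked without forced exploration [7], [8], and hidden regimes that drive the means are studied in [9]. We know of no earlier sharp bound for a hidden, switching noise level.

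We also borrow several devices: near-coincidences of samples with unknown small variances [10], test supermartingales [11], a recovery phase [12], and averaging over a parameter to obtain an almost-everywhere lower bound [13].

Under the tail assumption of Section II, our contributions are as follows.

- We prove a regret lower bound for every uniformly good policy, even one that knows $\lambda$ and the law of $\sigma$ (Theorem 1).
- We match it with an algorithm that knows neither (Theorem 2). For tails thinner than every polynomial, the constants agree for all distinct means. For polynomial tails, the orders agree for all distinct means and the constants agree for almost all.
- We evaluate the optimal regret for inverse-gamma, log-normal and uniform noise levels.

## II. The Two-Armed Setting with Mean-Preserving Changes

A *change* occurs in round $t$ if a Poisson process of rate $\lambda>0$ has an arrival in $(t-1,t]$. Changes are therefore independent, with probability $p=1-q$, where $q=e^{-\lambda}$. Let $\nu$ be a law on $(0,\infty)$ and let $\sigma_0\sim\nu$. At a change, $\sigma_t$ is a fresh draw from $\nu$. Otherwise $\sigma_t=\sigma_{t-1}$.

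The player chooses $a_t\in\{1,2\}$ from past rewards and private randomness, and observes only
$$X_t=\mu_{a_t}+\sigma_tZ_t,$$
where the $Z_t$ are independent standard normals. In the proofs, the *history* includes the hidden variables.

For $\sigma\sim\nu$ and $u\ge0$, define
$$h(u)=\inf\{x\ge1:\ \mathbb P(\sigma<e^{-x})\le e^{-u}\},\qquad \Phi(u)=\int_0^u\frac{dv}{h(v)}.$$
Then $\mathbb P(\sigma<e^{-h(u)})\le e^{-u}$. If $h(u)>1$, then also $\mathbb P(\sigma\le e^{-h(u)})\ge e^{-u}$.

**Assumption 1.** As $u\to\infty$, we have $h(u)\to\infty$ and $h(u)/u\to b\in[0,\infty)$.

The first condition says that arbitrarily small draws are possible. The second says that $\mathbb P(\sigma\le s)=s^{1/b+o(1)}$ as $s\to0$ if $b>0$, and that this probability decays faster than every power if $b=0$. In particular, $\mathbb E\sigma^{-a}<\infty$ for $0<a<1/b$. The function $\Phi$ is concave, unbounded and $o(u)$. If $b>0$, then $\Phi(u)\sim b^{-1}\log u$.

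For $b>0$, let $G_1,G_2,\dots$ be i.i.d. *geometric* variables, meaning $\mathbb P(G_i\ge g)=q^g$ for $g\ge0$. Set $F_{-1}=0$, $F_0=1$ and
$$F_i=\big(1+\min(bG_i,1)\big)F_{i-1}+bF_{i-2},\qquad \gamma=\lim_{i\to\infty}\frac{\log F_i}{i}.\tag{1}$$
Since $F_i$ is a diagonal entry of a product of i.i.d. nonnegative matrices, its logarithm is superadditive. Kingman's theorem shows that $\gamma$ exists almost surely and is constant. It is positive because $F_i\ge F_{i-1}+bF_{i-2}$.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Let $f$ be the joint density of consecutive noise terms $\sigma_tZ_t$, with $f(\emptyset)=1$. For strings $y,y'$ and scalars $x$,
$$f(y,y')\ge p\,f(y)f(y'),\qquad f(x)\ge ce^{-Cx^2}.\tag{2}$$
The first bound follows by requiring a change at the junction. The second follows by restricting $\sigma$ to a compact interval of positive mass. Throughout, $c$ and $C$ denote positive constants that do not depend on time.

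**Regret:** Let $\Delta=|\mu_1-\mu_2|>0$, and let $N(T)$ count plays of the worse arm. The regret is $\mathcal R(T)=\Delta N(T)$. Given $\lambda$ and $\nu$, a policy is *uniformly good* if $\mathbb E N(T)=o(T^a)$ for all $a>0$ and all distinct means.

Sub-linear regret at a fixed rate $\lambda$ requires some restriction on the means. If every change swapped them, any policy would err with probability at least $\min(p,q)$ in each round. Thus [1, Thm. 1] cannot be read as a bound on the unconditional expected regret. With fixed means, we have the following baselines.

**Proposition 1.** *Let $\nu$ be arbitrary.*

*(a) `TS-KS` with fixed parameters has linear expected regret, provided its test fires on some sequence of distinct rewards.*

*(b) A uniformly good policy has regret $\Omega(\log T)$ if $\nu$ is supported away from zero. The same holds if the policy sees rewards only through the Bernoulli trials of [1], whose success probability is $(X_t-L)/(U-L)$ clipped to $[0,1]$, with $L<\mu_1,\mu_2<U$.*

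*Proof.* (a) Take a stretch of $n$ rounds, longer than the warm-up and both test windows together. Whatever the past, with probability at least $pq^n/n!$ its noise terms come in an order that fires the test at the end. Suppose that this happens and only the better arm is played. Then either a reset occurs, or the worse arm ends with a posterior mean at least as large as the other's.

After a reset, the worse arm is played with probability $1/2$. In the second case it is played with probability at least $e^{-2}$, since a log-concave law has mass at least $1/e$ on each side of its mean [14]. Hence every $n+1$ rounds contribute constant expected regret.

(b) Consider the alternative that raises the worse mean slightly above the better one. Given the sequence $(\sigma_t)$, each play of that arm contributes bounded Kullback–Leibler divergence. In the Bernoulli case, this is because symmetry of the noise keeps the success probability away from $0$ and $1$, uniformly in $\sigma_t$. The event $\{N(T)\le T/2\}$ has probability tending to one, and probability at most $T^{-1+o(1)}$ under the alternative. Data processing gives $C\,\mathbb EN(T)\ge(1-o(1))\log T$. ∎

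Assumption 1 is in force from now on.

## III. Quiet-Period Probing

The algorithm keeps a *leader* and a score $S$ that measures the evidence in its favor. It runs in stages $k=1,2,\dots$, with targets $\tau_k=k+3\sqrt k$.

In stage $k$, a *block* consists of $k^2$ buffer rounds followed by a *window* of $4k$ rounds. The leader is played unless stated otherwise. For an integer level $\ell\ge1$, put $r=\lceil k\ell^{-1/4}\rceil$. A block is *$\ell$-quiet* if the first $r+1$ rewards of its window lie in a single cell $[ie^{-\ell},(i+1)e^{-\ell})$, $i\in\mathbb Z$.

**Algorithm 1 (`QP`).** Start with arm 1 as leader and $S=0$. In stage $k$, put $n=\lceil e^k\rceil$ and do the following.

1. **Calibrate.** Play $n$ blocks. Let $\ell\le k^{5/4}$ be the largest level at which one of them is quiet, and let $\hat\mu$ be the first window reward of such a block. If there is none, take $\ell=1$ and $\hat\mu=0$. Set
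$$\eta=3e^{-\ell+2\sqrt\ell},\qquad I=[\hat\mu-\eta,\hat\mu+\eta],\qquad M=\lceil\ell^{1/3}\rceil .$$
2. **Estimate.** Play $n$ more blocks. For $0\le g\le M$, let $n_g$ count those whose first $g$ window rewards lie in $I$. Set $v_g=\log^+\!\big(n/(n_g+k^2)\big)$.
3. **Probe.** Play $\lceil e^{k+2\sqrt k}\rceil$ blocks. Whenever a block is $\ell$-quiet, $S<\tau_k$, and fewer than $\sqrt k$ probes have been made in this stage, play the other arm in round $r+2$ of the window. This play is a *probe*. Add $Y-2$ to $S$, with $Y$ given by (3).
4. **Reset.** If $S<\tau_k$, play each arm $k^2$ times, make the arm with the larger sample median the leader, and set $S=\tau_k$.

**Scoring a Probe:** Let $X$ be the probe's reward. If $X\ge\hat\mu$, set $Y=0$. Otherwise, let $g$ be the number of consecutive rewards immediately after the probe that lie in $I$, capped at $M$. With $X^{(i)}$ the reward of the $i$-th most recent earlier probe, set
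$$d=\min\Big(\ell,\ \max_i\log^+\frac{\hat\mu-X}{2i^2|X-X^{(i)}|}\Big),\qquad Y=(d-\sqrt d)^++(v_g-\sqrt\ell)^+ .\tag{3}$$
An empty maximum is zero. The first term credits agreement with an earlier probe. The second credits the continuation of the quiet period, according to how rare such a run is empirically.

## IV. Theoretical Bounds

### A. The Lower Bound

Assume $\mu_1>\mu_2$. In this subsection, every play of arm 2 is called a probe, and $N(T)$ counts probes. Let $\mathbb P$ be the true law and $\mathbb Q$ the law with means $(\mu_1,\mu_1+1)$. Let $y_t$ be $X_t$ minus the $\mathbb Q$-mean of the played arm. Thus, under $\mathbb P$, we have $y_t=\sigma_tZ_t-\Delta-1$ at probes and $y_t=\sigma_tZ_t$ elsewhere.

Fix $T$, and let $J$ be the set of probes $t\le T$ with $\sigma_t\le1$. For $t\in J$, let $D_t$ be the maximal, possibly empty, run of rounds $t+1,t+2,\ldots\le T$ containing no change and no element of $J$. Put $D=J\cup\bigcup_{t\in J}D_t$ and
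$$L=\prod_{t\le T,\ t\notin D}\varphi_{\sigma_t}(y_t)\prod_{t\in J}f(y_t)f(y_{D_t}),\qquad W_T=\frac1L\prod_{t\le T}\varphi_{\sigma_t}(\sigma_tZ_t).$$
The likelihood $L$ explains each probe in $J$ by inserting a change on both sides of it. Let $\chi_T=\varphi_{\sigma_t}(X_t-\mu_2)$ for the earliest $t\in J$ minimizing $\sigma_t$. If $J$ is empty, let $\chi_T=\varphi_1(\mu_2)$.

**Lemma 1.** *Let $\kappa=1+p^{-3}$. For every event $E$ determined by the first $T$ actions and rewards,*
$$\mathbb E\Big[\frac{\mathbf 1_E}{\kappa^{N(T)}W_T}\Big]\le\mathbb Q(E),\qquad \int_{-\infty}^{\mu_1}\mathbb E\Big[\frac{\mathbf 1_E\,\chi_T}{\kappa^{N(T)}W_T}\Big]d\mu_2\le\mathbb Q(E).$$

*Proof.* Condition on the player's randomness and fix a reward sequence $x$. It determines the actions and $y$. Let $\mathbb E_0$ integrate the changes and draws under their prior law. For a deterministic set $J'$ of probes, define $L(J')$ as above with $J'$ in place of $J$.

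Removing $J'$ cuts the rounds into stretches. The factor of $L(J')$ from the first stretch has expectation $f(y_{\rm stretch})$. Each later stretch consists of some $D_t$ and a remainder that is empty or begins with a change. Its factor therefore depends only on the changes and draws inside it. Given $D_t$, its expectation is
$$f(y_{D_t})f(y_{\rm remainder})\le f(y_{\rm stretch})/p .$$
These factors are independent. Applying (2) at the at most $2|J'|$ cuts gives $\mathbb E_0L(J')\le p^{-3|J'|}f(y)$. Summing over $J'$ gives $\mathbb E_0L\le\kappa^{N(T)}f(y)$.

The product $LW_T$ is the $\mathbb P$-density of the rewards given the changes and draws, and $f(y)$ is their $\mathbb Q$-density. The first expectation thus equals $\int_E\kappa^{-N(T)}\mathbb E_0L\,dx\le\mathbb Q(E)$.

For the second bound, fix $x$, the changes and the draws. Then $L$ does not depend on $\mu_2$, while $\chi_T$ is a probability density in $\mu_2$. Integrate over $\mu_2$ first. ∎

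Next we bound how long the player can wait between probes. Let $t_1<t_2<\cdots$ be the probe times. Let $\beta_j$ indicate that there is no change in round $t_j$.

**Lemma 2.** *Let the policy be uniformly good and let $\epsilon\in(0,1/4)$. Put $w_j=(1+\epsilon)\log t_j$ and $\theta=(1+\epsilon)/(1-2\epsilon)$. There are geometric variables $G_j$ such that the pairs $(\beta_j,G_j)$ are i.i.d. with independent components, $\mathbb P(\beta_j=1)=q$, and the following holds almost surely. There are infinitely many probes, and for a finite random $C$ and all $n\ge0$,*
$$w_{n+1}\le C(n+1)+\theta\sum_{j\le n}\beta_j\Big[h(w_j)+\min\big(G_jh(w_j),w_j\big)\Big].\tag{4}$$
*For every $\mu_1$ and almost every $\mu_2<\mu_1$, one may also delete the first term $h(w_j)$ in the bracket for the last $j\le n$ with $\beta_j=1$.*

*Proof.* **The variables.** Let $g_j$ count the rounds after $t_j$ that precede the next change or probe. If a probe ends this run, let $G_j$ be $g_j$ plus an independent geometric variable. Otherwise let $G_j=g_j$. Put $x_j=\log^+(1/\sigma_{t_j})$.

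The decision to probe in a round is made before that round's change indicator is drawn. By memorylessness, the triples $(\beta_j,(1-\beta_j)x_j,G_j)$ are therefore i.i.d., with $G_j$ independent of the other two entries. If there are finitely many probes, pad the sequence with independent copies.

Let $D^*=\bigcup_j[t_j,t_j+g_j]$. Membership of $t$ in $D^*$ is decided before $Z_t$ is drawn, so the $Z_t$ along $D^*$ are i.i.d. Also $\mathbb E\log^+(1/\sigma)<\infty$. The strong law gives, almost surely,
$$\sum_{t\in D^*,\,t\le T}(1+Z_t^2)+\sum_{j\le N(T)}(1-\beta_j)(1+G_j)x_j=O(N(T)+1).\tag{5}$$

**The likelihood ratio.** A probe with $\sigma_t>1$ contributes at most $C(1+|Z_t|)$ to $\log W_T$. For $t\in D$, we have $\varphi_{\sigma_t}\le1/\sigma_t$ and $f(y_t)\ge e^{-C(1+Z_t^2)}$.

Put $\omega_j=-\log\nu[\sigma_{t_j},2\sigma_{t_j}]$. For $t_j\in J$ and $B=D_{t_j}$, we have $|B|\le g_j$ and
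$$f(y_B)\ge p^{|B|}\prod_{t\in B}f(y_t),\qquad f(y_B)\ge(q/2)^{|B|}e^{-\omega_j}\prod_{t\in B}\varphi_{\sigma_t}(y_t).$$
The second bound uses $\varphi_{\sigma'}\ge\varphi_\sigma/2$ for $\sigma'\in[\sigma,2\sigma]$. Consequently,
$$\log W_T\le\sum_{j\le N(T)}\big[x_j+\min(G_jx_j,\omega_j)\big]+C\sum_{t\in D^*,\,t\le T}(1+Z_t^2).\tag{6}$$
Up to an additive constant, the same bound holds for $\log(W_T/\chi_T)$ with the largest first term $x_j$ deleted. It then also holds with any other single first term deleted instead.

**The available noise levels.** In any dyadic interval $(s,2s]$, the set of $\sigma$ with $\nu[\sigma,2\sigma]\le\delta$ has mass at most $\delta$. Indeed, it lies in an increasing union of intervals $[\sigma,2s]$, each of mass at most $\delta$.

Put $w=(1+\epsilon)\log t$. The range $[e^{-h(w)},1]$ meets $O(\log t)$ dyadic intervals. Hence a draw in round $t$ has probability $O(t^{-1-\epsilon}\log t)$ of satisfying either $\sigma<e^{-h(w)}$, or both $\sigma\le1$ and $\nu[\sigma,2\sigma]\le e^{-w}$. By Borel–Cantelli and monotonicity in $t$, all large $j$ with $\sigma_{t_j}\le1$ satisfy
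$$x_j\le h(w_j),\qquad\omega_j\le w_j.\tag{7}$$

**The required evidence.** Uniform goodness gives $\mathbb Q(N(T)\le T/2)\le T^{-1+\epsilon}$ for large $T$. By Lemma 1,
$$\mathbb P\big(N(T)\le T/2,\ \kappa^{N(T)}W_T\le T^{1-2\epsilon}\big)\le T^{-\epsilon}.$$
Apply Borel–Cantelli along powers of two, and use (5)–(7). Almost surely, for a finite random $C$ and all such $T$,
$$(1-2\epsilon)\log T\le C(N(T)+1)+\sum_{j\le N(T)}\beta_j\big[h(w_j)+\min(G_jh(w_j),w_j)\big].$$
This is trivial when $N(T)>T/2$. It forces $N(T)\to\infty$. Choosing $T<t_{n+1}\le2T$ gives (4).

For the last assertion, use the second bound of Lemma 1. The corresponding probabilities have summable integrals in $\mu_2$, so they are summable for almost every $\mu_2$. ∎

**Theorem 1.** *Under Assumption 1, every uniformly good policy satisfies the following bounds almost surely, and also with $\mathbb E\mathcal R(T)$ in place of $\mathcal R(T)$.*

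*(i) For all distinct means,*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\Phi(\log T)}\ge\Delta(e^\lambda-1).$$

*(ii) If $b>0$, then for every value of the larger mean and Lebesgue-almost every value of the smaller,*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log\log T}\ge\frac{\Delta e^\lambda}{\gamma}.$$

*Proof.* (i) Put $A_j=\theta\beta_j(1+G_j)+\epsilon$. Since $h(w_j)\to\infty$, (4) gives a finite random $H_0\ge0$ such that
$$w_{n+1}\le H_n:=H_0+\sum_{j\le n}A_jh(w_j)\qquad(n\ge0).$$
Monotonicity of $h$ yields
$$\Phi(H_n)-\Phi(H_{n-1})\le A_nh(w_n)/h(H_{n-1})\le A_n.$$
As $\log T\le w_{N(T)+1}$, the strong law gives $\Phi(\log T)\le(\mathbb EA_1+o(1))N(T)$. Finally, $\mathbb E[\beta_1(1+G_1)]=q/(1-q)=1/(e^\lambda-1)$. Let $\epsilon\to0$ along a sequence.

(ii) Keep only the probes with $\beta_j=1$, and relabel their pairs $(w_j,G_j)$ as $(z_i,G_i)$. The original index of the $i$-th such probe is $(1+o(1))i/q$. We have $z_i\to\infty$ and $h(z_i)\sim bz_i$. With $\theta'=(1+\epsilon)\theta$, the sharper form of (4) therefore gives a finite random $H_0$ such that
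$$z_{i+1}\le H_i:=H_0+\theta'\Big[\sum_{l\le i}\min(bG_l,1)z_l+b\sum_{l<i}z_l\Big].$$
For $i\ge2$, it follows that
$$H_i\le\theta'\big[(1+\min(bG_i,1))H_{i-1}+bH_{i-2}\big].$$
By induction, $H_i\le C(\theta')^iF_i$. Thus $\log\log T\le(\gamma+\log\theta'+o(1))\,qN(T)$. Again let $\epsilon\to0$.

The bounds in expectation follow from Fatou's lemma. ∎

### B. The Matching Upper Bound

Call a window *stationary* if its first noise level is drawn from $\nu$ independently of the past. A buffer contains a change with probability $1-q^{k^2}$. Hence, for large $k$, a window event of stationary probability $\pi$ has conditional probability in
$$[\,\pi/2,\ \pi+q^{k^2}\,]\tag{8}$$
given any history before its block. Counts of such events can thus be compared with binomial variables. Let $\mu$ be the leader's mean, and let $\pi_\ell$ be the stationary probability that a block is $\ell$-quiet.

**Lemma 3.** *Put $s=e^{-\ell}$ and $A=e^{\sqrt\ell}$, and index the rounds of a stationary window from 1. Then:*

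*(a) $\pi_\ell\ge\nu(0,s]\,(q/3)^{r+1}$;*

*(b) $\mathbb P(\ell\text{-quiet},\ |X_1-\mu|>2As)\le A^{-r}$;*

*(c) $\mathbb P(\ell\text{-quiet},\ \sigma_{r+1}>As)\le\pi_\ell^{1-1/r}/A$.*

*Proof.* (a) Require $\sigma_1\le s$ and no change in the next $r$ rounds. Each reward then falls in the cell of $\mu$ with probability at least $\mathbb P(0\le Z\le1)>1/3$.

(b) The cell of $X_1$ is at distance at least $As$ from $\mu$. Since $\varphi_\sigma(x)\le1/|x|$, each later reward falls in it with conditional probability at most $1/A$.

(c) The transition operator $K\psi=q\psi+p\int\psi\,d\nu$ is a positive semidefinite contraction on $L^2(\nu)$. For a given cell, let $\psi(\sigma)^2$ be the probability that $\mu+\sigma Z$ lies in it, with $\psi\ge0$. The first $j+1$ rewards lie in that cell with probability $\langle\psi,(\psi K\psi)^j\psi\rangle$.

Apply the spectral theorem and sum over cells. The probability that $j+1$ rewards share a cell is then $\mathbb EV^j$, for one random variable $V\in[0,1]$ and all $j\ge0$. By Jensen's inequality, the first $r$ rewards share a cell with probability at most $\pi_\ell^{1-1/r}$. Given these rewards and $\sigma_{r+1}>As$, the next one joins them with probability at most $1/A$. ∎

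Fix $\epsilon\in(0,1/4)$ and write $h_k=h((1-\epsilon)k)$. Given Step 1, let $\rho_g$ be the stationary probability that $g$ consecutive rewards of the leader lie in $I$. Consider the following events, all determined before Step 3:

- (E1) $\ell\ge\lfloor h_k\rfloor$;
- (E2) $|\hat\mu-\mu|\le2e^{-\ell+\sqrt\ell}$;
- (E3) $\rho_g/4\le e^{-v_g}\le2\rho_g+2k^2e^{-k}$ for all $g\le M$;
- (E4) $\pi_\ell\ge e^{-k-\sqrt k}$.

**Lemma 4.** *For large $k$, given any history before stage $k$, all four events hold with probability at least $1-e^{-\sqrt k/2}$. Moreover,*
$$\mathbb E\big[e^{3k+\ell};\ \text{one of (E1)–(E3) fails}\big]\le e^{-k}.$$

*Proof.* At level $\lfloor h_k\rfloor\le k^{5/4}$ we have $r=o(k)$. By Lemma 3(a), a stationary block is quiet at this level with probability at least $e^{-(1-\epsilon)k-o(k)}$. Hence (E1) fails with probability at most $\exp(-e^{\epsilon k/2})$.

By Lemma 3(b), the probability that a given level $\ell\ge2$ is selected and (E2) fails is at most $n(e^{-k\ell^{1/4}}+q^{k^2})$. Multiply by $e^{3k+\ell}$ and sum over $\lfloor h_k\rfloor\le\ell\le k^{5/4}$. The result is $o(e^{-k})$, because $h_k\to\infty$ and $\ell\le k^{15/16}\ell^{1/4}$.

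Event (E3) follows from $n\rho_g/4-k^2\le n_g\le2n\rho_g+k^2$. The left inequality is trivial unless $n\rho_g>4k^2$. By (8) and Chernoff bounds, (E3) therefore fails with probability at most $e^{-ck^2}$. The failure probabilities of (E1) and (E3) remain $o(e^{-k})$ after multiplication by $e^{3k+k^{5/4}}$.

Finally, a union bound shows that (E1) holds and (E4) fails with probability at most $k^{5/4}n(e^{-k-\sqrt k}+q^{k^2})$. ∎

**Lemma 5.** *The worse arm leads at the start of stage $k+1$ with probability at most $Ce^{-\tau_k}$. Consequently, the stages that it leads have finite expected total length.*

*Proof.* Suppose that the worse arm leads, $k$ is large and (E1)–(E3) hold. We first show that each probe satisfies $\mathbb Ee^{Y-2}\le1$, given the past and its own noise level $\sigma$.

The probed mean exceeds $\hat\mu+\Delta/2$. So on $z>0$, the density of $z=\hat\mu-X$ is at most $e^{-\Delta^2/(8\sigma^2)}\varphi_\sigma(z)$. Since $\varphi_\sigma(z)\le1/(4z)$, for any $z_0$ and any $u\le1/2$,
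$$\int_{z>0,\ |z-z_0|\le uz}\varphi_\sigma(z)\,dz\le\frac14\log\frac{1+u}{1-u}\le u .$$
Take $u=e^{-x}/(2i^2)$ and sum over the earlier probes. The set $\{z>0:d>x\}$ then has $\varphi_\sigma$-mass at most $e^{-x}$. As $\int_0^\infty e^{-\sqrt x}dx=2$, we obtain
$$\mathbb E\big[e^{(d-\sqrt d)^+};\,X<\hat\mu\big]\le3e^{-\Delta^2/(8\sigma^2)}.\tag{9}$$

Now condition also on $X$. If exactly $j$ of the next $g$ rounds precede the next change, all $g$ rewards lie in $I$ with probability at most $(\eta/\sigma)^j\rho_{g-j}$. Since $I\subset[\mu-1,\mu+1]$, (2) gives $\rho_g\ge(c\eta)^j\rho_{g-j}$. The probability is thus at most $\rho_g(1+C/\sigma)^M$.

Use (9), (E3) and $e^{x^+}\le1+e^x$, and sum over $g\le M$:
$$\mathbb Ee^Y\le1+3e^{-\Delta^2/(8\sigma^2)}\Big[1+4(M+1)e^{-\sqrt\ell}(1+C/\sigma)^M\Big].$$
The supremum over $\sigma$ of $e^{-\Delta^2/(8\sigma^2)}(1+C/\sigma)^M$ is $e^{O(M\log M)}=e^{o(\sqrt\ell)}$. Hence $\mathbb Ee^Y\le4+o(1)\le e^2$. Thus $e^S$ is a supermartingale during Step 3.

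In every large stage, the score after Step 3 is at most the larger of its initial value and $3k+\ell$. In a reset, each reward falls on the wrong side of $(\mu_1+\mu_2)/2$ with conditional probability at most
$$q/2+p\,\mathbb P(\sigma Z\ge\Delta/2)<1/2.$$
By Azuma's inequality, a reset selects the worse arm with probability at most $e^{-ck^2}$.

Let $m_k=\mathbb E[e^S;\ \text{the worse arm leads}]$ at the end of stage $k$. These bounds and Lemma 4 give, for large $k$,
$$m_k\le m_{k-1}+e^{-k}+e^{\tau_k-ck^2}.$$
So $m_k$ is bounded. The first claim follows because $S\ge\tau_k$ at the end of stage $k$. The second follows because stage $k+1$ has $O(k^2e^{k+2\sqrt k})$ rounds. ∎

Fix an integer $m\ge1$, with $m\ge1/b$ if $b>0$. Call stage $k$ *regular* if $k\ge k_0$, the better arm leads and (E1)–(E4) hold. Probes in such stages are also called regular. Below, $o(1)$ terms about regular stages are uniform and vanish as $k_0\to\infty$, with $\epsilon$ and $m$ fixed.

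For a regular probe, let $\beta$ indicate that there is no change in its round. Let $G$ count the consecutive rounds without a change that follow it, capped at $m$. Call the probe *clean* if both of the following hold:

- the noise level in the preceding round is at most $e^{-\ell+\sqrt\ell}$;
- $|Z_t|\le e^{\sqrt\ell}$ in its own round and in the next $m$ rounds.

**Lemma 6.** *Let stage $k$ be regular, with $k_0$ large.*

*(a) Condition on the history before a block and on a probe occurring in it. Then $\beta$ and $G$ are independent, $\mathbb P(\beta=1)=q$, and $G$ is a geometric variable capped at $m$. The probe is clean with probability $1-o(1)$.*

*(b) A clean probe with $\beta=1$ has*
$$Y\ge(1-o(1))\min\big(Gh_k,(1-\epsilon)k\big).$$
*If one of the previous $m$ probes was regular and clean, had $\beta=1$, and occurred in stage $k'$, then $(1-o(1))h_{k'}$ may be added to this bound.*

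*(c) Given the history before Step 3, the stage ends with a reset with probability at most $e^{-c\sqrt k}$.*

*Proof.* (a) The pair $(\beta,G)$ and the relevant $Z_t$ are drawn after the decision to probe. By (E4), $\pi_\ell\ge e^{-2k}$. Lemma 3(c) and (8) then bound the conditional probability of too large a preceding noise level by
$$2e^{2\ell^{1/4}-\sqrt\ell}+2e^{2k}q^{k^2}=o(1).$$

(b) The probe's reward and the next $G$ rewards are within $\eta/3$ of their means. By (E2), we have $\hat\mu-X\ge\Delta/2$ and $g\ge G$. In particular $v_g\ge v_G$.

Given its noise level $\sigma$, a reward lies in $I$ with probability at most $\min(1,\eta/\sigma)$. For $0<a<1/b$, a group of $j$ rewards sharing one fresh draw therefore lies in $I$ with probability at most $C\eta^{\min(j,a)}$. Multiplying over groups gives $\rho_j\le C\eta^{\min(j,a)}$ for $j\le m$. Since $\sqrt\ell=o(\min(\ell,k))$, (E3) gives, for $G\ge1$,
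$$v_G-\sqrt\ell\ge(1-o(1))\min\big(\ell\min(G,a),k\big).$$
If $b=0$, take $a=m$. If $b>0$, let $a\uparrow1/b$ and use $h_k/b\sim(1-\epsilon)k$. With (E1), this proves the first bound.

The earlier probe, at level $\ell'$, has a reward within $e^{-\ell'+2\sqrt{\ell'}}$ of the same mean. Hence $d\ge(1-o(1))\min(\ell,\ell')\ge(1-o(1))h_{k'}$.

(c) By (E4) and (8), Step 3 contains at least $\sqrt k$ quiet blocks, except with probability $\exp(-ce^{\sqrt k})$. If it does, a reset requires $\lceil\sqrt k\rceil$ probes whose total gain is less than $\tau_k-\tau_{k-1}\le4$.

Each probe loses at most 2. By (a) and (b), with conditional probability at least $q^2/2$ it gains an amount tending to infinity with $k$. At least a fraction $q^2/4$ of the probes do so, except with probability $e^{-c\sqrt k}$. This rules out a reset. ∎

**Theorem 2.** *For every $\lambda>0$, every $\nu$ satisfying Assumption 1 and all distinct means, `QP` satisfies, as $T\to\infty$,*
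$$\mathbb E\mathcal R(T)\le(1+o(1))\,\Delta\times\begin{cases}(e^\lambda-1)\,\Phi(\log T),&b=0,\\[2pt](e^\lambda/\gamma)\log\log T,&b>0.\end{cases}$$
*In particular, it is uniformly good.*

*Proof.* Call a stage *exceptional* if it is not regular or ends with a reset. By Lemmas 4–6, stage $k$ is exceptional with probability $O(e^{-c\sqrt k})$. A stage led by the better arm plays the worse arm $O(k^2)$ times. Together with Lemma 5, this shows that $\mathbb EN(T)$ is at most $O(1)$ plus the expected number of regular probes up to round $T$.

Almost surely there are finitely many exceptional stages. Since $\tau_k\to\infty$, there are then infinitely many regular probes. Group them into consecutive *batches* of $m$, and let $s_i$ be the score before batch $i$. The score before any probe in stage $k$ lies in $[\tau_{k-1}-2\sqrt k,\tau_k)$, so it equals $(1+o(1))k$. Also,
$$s_{i+1}\ge s_i-2m.\tag{10}$$
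Indeed, each probe loses at most 2, and any later stage starts with a score above $s_i$.

Call a batch *spoiled* if some stage from that of its first probe to that of the next batch's first probe is exceptional. An exceptional stage $k$ spoils at most $\sqrt k+2$ batches. The expected number of spoiled batches is therefore finite.

We now construct a potential $\Psi$ and a bounded function $\Lambda\ge0$ of a batch's pairs $(\beta_j,G_j)$ such that, for large $k_0$,
$$\Psi(s_{i+1})-\Psi(s_i)\ge\Lambda_i\,\mathbf 1\{\text{batch $i$ is unspoiled and all its probes are clean}\}-1.\tag{11}$$
In both cases below, $\Psi$ is increasing with slope tending to zero, so (10) gives the bound $-1$. It remains to consider an unspoiled batch of clean probes, starting in stage $k$.

**Case $b=0$.** Take
$$\Psi(s)=\Phi((1-2\epsilon)s),\qquad\Lambda=(1-2\epsilon)\Big(\sum_{j\le m}\beta_j(1+G_j)-1\Big)^+.$$
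Every probe with $\beta=1$, except the first, receives the additional term of Lemma 6(b). As $h$ is nondecreasing and $h_k=o(k)$,
$$s_{i+1}\ge s_i+(1-o(1))\frac{h_k\Lambda}{1-2\epsilon}-2m.$$
The right side is at most $(1+\epsilon)k$. Up to that point, $\Psi$ has slope at least $(1-2\epsilon)/h_k$. This proves (11). As $m\to\infty$,
$$\mathbb E\Lambda/m\to(1-2\epsilon)/(e^\lambda-1).\tag{12}$$

**Case $b>0$.** Take $\Psi=\log$. Keep the $m'$ probes with $\beta=1$, and relabel their variables $G_l$. Let $z_l$ be the score before the $l$-th of them, with $z_0=0$ and $z_{m'+1}=s_{i+1}$. Lemma 6(b) gives
$$z_{l+1}\ge(1-2\epsilon)\big[(1+\min(bG_l,1))z_l+bz_{l-1}\big].$$
The cap on $G_l$ has no effect here, because $m\ge1/b$. By induction, $s_{i+1}\ge(1-2\epsilon)^mF_{m'}(s_i-2m)$. Thus (11) holds with
$$\Lambda=\big(\log F_{m'}+m\log(1-2\epsilon)\big)^+.$$
By (1) and Fatou's lemma,
$$\liminf_{m\to\infty}\mathbb E\Lambda/m\ge q\gamma+\log(1-2\epsilon).\tag{13}$$

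**Counting the batches.** Let $V_i=\Lambda_i\mathbf 1\{\text{all probes of batch $i$ are clean}\}$. Regard a batch as ending with the block of its last probe. By Lemma 6(a), for large $k_0$ the conditional mean of $V_i$ at the end of batch $i-1$ is at least $\mathbb E\Lambda-1$.

Let $i_T$ be the index of the first batch that ends after round $T$. It is a bounded stopping time. Round $T$ belongs to a stage with index at most $\log T+1$, so every probe up to that round starts from a score at most $(1+o(1))\log T$. Sum (11) over $i\le i_T-2$, and account separately for the spoiled batches and the last two. Optional stopping gives
$$(\mathbb E\Lambda-2)\,\mathbb Ei_T\le\mathbb E\sum_{i\le i_T}(V_i-1)\le\Psi\big((1+o(1))\log T\big)+O(1).$$
By concavity, the right side is $(1+o(1))\Psi(\log T)$. Also $\mathbb EN(T)\le m\,\mathbb Ei_T+O(1)$. Let $T\to\infty$, then $m\to\infty$ using (12) or (13), and finally $\epsilon\to0$. These limits are legitimate because $\epsilon$, $m$ and $k_0$ appear only in the analysis. ∎

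## V. Case Study 1: Inverse-Gamma and Log-Normal Noise

Suppose that $1/\sigma^2$ has a gamma law, the conjugate prior for a Gaussian precision. Then $h(u)\sim\frac12\log u$, so $b=0$ and $\Phi(u)\sim2u/\log u$. For all distinct means, the optimal regret among uniformly good policies is
$$\mathbb E\mathcal R(T)\sim2\Delta(e^\lambda-1)\frac{\log T}{\log\log T}.$$
The constant depends on neither parameter of the gamma law.

Suppose instead that $\log\sigma$ is normal with standard deviation $v$, as in common models of market volatility. Then $h(u)\sim v\sqrt{2u}$, and the optimal regret is
$$\mathbb E\mathcal R(T)\sim\frac{\Delta(e^\lambda-1)}{v}\sqrt{2\log T}.$$
In both cases, the optimal number of exploratory plays is asymptotically independent of the gap. With a known constant variance, it is proportional to $1/\Delta^2$.

## VI. Case Study 2: Uniform Noise Levels

Let $\sigma$ be uniform on $(0,\sigma_{\max}]$, so that $b=1$. The recursion (1) becomes $F_i=2F_{i-1}+F_{i-2}$ with probability $e^{-\lambda}$, and $F_i=F_{i-1}+F_{i-2}$ otherwise. Comparison with these two deterministic recursions gives
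$$\log\frac{1+\sqrt5}{2}\le\gamma\le\log(1+\sqrt2).$$
The optimal regret is $\Theta(\log\log T)$ for all distinct means. For almost all of them it is asymptotic to $\Delta e^\lambda\gamma^{-1}\log\log T$.

## VII. Conclusions and Future Work

We have studied two Gaussian arms with fixed means and a shared, hidden noise level that changes at Poisson times. Restarting on these changes, as `TS-KS` does, gives linear regret. A uniformly good policy that keeps only the Bernoulli trials pays at least logarithmic regret. Under Assumption 1, using the changes to time exploration gives sub-logarithmic regret, and Theorems 1 and 2 identify the limit of this improvement. Finite-horizon guarantees, and models in which the means also change on a slower time scale, remain open.
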